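# Logarithmic Barriers for the Internal Regret of Block Coordinate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua, Kadomoto and Yamashita proved that the block coordinate gradient (BCG) methods with the cyclic and the random rule have regret $O(\sqrt T)$ against fixed decisions. We study how far this extends to the expected internal regret, when the horizon $T$ is known and the losses are fixed in advance. On a cube of dimension at least two, every method whose coordinates share randomness but see only their own losses has worst-case internal regret $\Omega(T/\log^2T)$. This holds for affine deviations, with linear or with squared-distance losses. For affine deviations and squared-distance losses, both BCG methods attain this order with suitable random learning rates. For Lipschitz deviations and the original assumptions, the original learning rates can give linear internal regret, but drawing their constant factor at random gives $O(T\log\log T/\log T)$. An example with one block of dimension $O(\log T)$ shows that no distribution of this factor does better.

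**Keywords.** Internal regret, Swap regret, Lower bound, Cyclic rule, Random rule, Online convex optimization problem.

## 1 Introduction

In online convex programming, a decision maker chooses a point $x^t$ in a convex set $\Omega$ and only then learns the loss $F^t$. When there are many variables, it is natural to split them into blocks and to update the blocks separately. We consider a product $\Omega=\Omega_1\times\cdots\times\Omega_N$ and the losses

$$F^t(x)=f^t(x)+\tau\psi(x),\qquad \psi(x)=\sum_{i=1}^N\psi_i(x_i),\tag{1.1}$$

where $f^t$ is convex and differentiable, each $\psi_i$ is convex, and $\tau\ge0$.

The usual regret compares the total loss with that of the best fixed decision. Zinkevich [15] bounded it by $O(\sqrt T)$ for the greedy projection method. Hua, Kadomoto and Yamashita [10] obtained the same order for two block coordinate gradient (BCG) methods with the learning rates

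$$\lambda_{t,i}=c\beta_i/\sqrt t,\qquad c,\beta_1,\dots,\beta_N>0.\tag{1.2}$$

Citing Foster and Vohra [7], they call these methods "no internal regret" algorithms, by which they mean that the usual regret is $o(T)$. The notion in [7] is stronger: the decision maker should gain little by replacing each of its decisions according to a fixed rule. On a convex set, one chooses a class $\Phi$ of maps $\Omega\to\Omega$, called deviations [8, 14], and defines the internal regret

$$R_\Phi(T)=\sup_{\phi\in\Phi}\sum_{t=1}^T\big[F^t(x^t)-F^t(\phi(x^t))\big].\tag{1.3}$$

This quantity is also called the swap regret or $\Phi$-regret. The theorems of [10] concern constant maps. We ask how far they can be extended to affine maps and to Lipschitz maps.

In fixed dimension, Gordon, Greenwald and Marks [8] achieve $O(\sqrt T)$ against all affine maps by solving a fixed point problem in all the variables. The greedy projection method controls more special deviations, namely proximal maps and deviations along gradient fields [1, 2, 13]. The TreeSwap reduction [3, 11] combines many learners and achieves $O(T\log\log T/\log T)$ against all maps, for mixed decisions and in any dimension. Related dimension-free forecasters are given in [5, 6]. There are also lower bounds for unrestricted learners that rule out dimension-free polynomial rates [3, 4, 5, 11, 12]. They need a dimension that grows with $T$, so they do not show whether the block structure is itself an obstacle.

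This paper makes two contributions. Firstly, we show that the block structure is an obstacle, already in dimension two. Call a method on $[-1,1]^N$ uncoupled if, on separable losses, each coordinate is determined by its own past losses and a shared random seed. For $N\ge2$, every such method has worst-case internal regret $\Omega(NT/\log^2T)$ against affine maps (Theorem 4.2). This covers both BCG methods with arbitrary blockwise adaptive learning rates. The exponent 2 is exact for affine maps and squared-distance losses, where both BCG methods attain the bound with suitable random learning rates (Theorem 4.3).

Secondly, we study the learning rates (1.2) under the assumptions of [10], against Lipschitz maps. For fixed $c$, the internal regret can be linear (Proposition 4.6). If $c$ is drawn once at random, the expected internal regret of either method is $O(T\log\log T/\log T)$ (Theorem 4.7). No distribution of $c$ improves this order, even for a single block of dimension $O(\log T)$ (Theorem 4.9).

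Theorem 4.7 combines the telescoping idea of [3, 11] with Zinkevich's bound for moving comparators [15]. Theorem 4.3 uses the fact that mixing time scales makes a causal filter nearly symmetric, an idea that also underlies the harmonic weights of [6]. To our knowledge, the two lower bounds are new.

Section 2 describes the methods, and Section 3 gives the assumptions and a basic estimate. Section 4 proves the results, and Section 5 lists the remaining gaps.

Throughout, $\|\cdot\|$ is the Euclidean norm, $x_i$ is the $i$th block of $x$, and $P_\Omega$ is the projection onto $\Omega$. We write $\log$ for the natural logarithm and $\mathrm i$ for the imaginary unit. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 2 Block coordinate gradient (BCG) methods and uncoupled methods

The horizon $T$ is known, and the loss sequence does not depend on the random choices of the method. At time $t$, updating block $i$ of the current point $x$ means replacing $x_i$ by

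$$\operatorname*{argmin}_{z\in\Omega_i}\Big\{\langle\nabla_if^t(x),z\rangle+\tau\psi_i(z)+\frac1{2\lambda_{t,i}}\|z-x_i\|^2\Big\}.\tag{2.1}$$

The two methods of [10] obtain $x^{t+1}$ from $x^t$ as follows.

**Algorithm 1 (cyclic rule, C-BCG).** Update the blocks $1,\dots,N$ in turn, each at the most recent point.

**Algorithm 2 (random rule, R-BCG).** Draw block $i$ with probability $p_i>0$, independently of everything else, and update only that block.

For C-BCG we put $p_i=1$, so that $p_i$ is always the probability that block $i$ is updated. For $N=1$ and $\psi=0$, both algorithms are the greedy projection method.

**Definition 2.1.** *Let $\Omega=[-1,1]^N$ and $\psi=0$. A method is uncoupled if, for separable losses $f^t(x)=\sum_if_i^t(x_i)$, each $x_i^t$ is a measurable function of $f_i^1,\dots,f_i^{t-1}$ and of a random seed $\xi$ common to all coordinates.*

The term is borrowed from [9]. Both BCG methods are uncoupled whenever $\lambda_{t,i}$ depends only on $\xi$ and on the iterates and partial gradients of block $i$, including the current ones. Diagonal AdaGrad and coordinatewise momentum methods are also uncoupled.

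We write $\mathrm{Aff}$ for the class of affine maps $\Omega\to\Omega$. We fix $K\ge2$ and write $\mathrm{Lip}$ for the class of $K$-Lipschitz maps $\Omega\to\Omega$. Both classes contain the identity, so the corresponding regrets are nonnegative.

## 3 Basic assumptions

We work under the assumptions of [10], in the following form.

**Assumption 3.1.** *The set $\Omega$ is convex and compact, with diameter at most $D$.*

**Assumption 3.2.** *On $\Omega$, we have $\|\nabla f^t\|\le G$ for all $t$, and $\psi$ is $G$-Lipschitz.*

**Assumption 3.3.** *Let $g^t(x,x')$ have the blocks $\nabla_if^t(x_1',\dots,x_{i-1}',x_i,\dots,x_N)$. Then $\|g^t(x,x')-\nabla f^t(x)\|\le M\|x'-x\|$ for all $t$ and all $x,x'\in\Omega$.*

The last assumption holds with $M=0$ if the losses are separable or if $N=1$. We will often use the losses

$$f^t(x)=\frac\mu2\|x\|^2-\langle y^t,x\rangle,\qquad y^t\in\Omega=[-1,1]^N,\qquad\psi=0,\tag{3.1}$$

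with $\mu\in\{0,1\}$. They satisfy the assumptions with $D=G=2\sqrt N$ and $M=0$. For $\mu=0$ they are linear, and for $\mu=1$ they equal $\frac12\|x-y^t\|^2$ up to a constant.

The next lemma extends the analysis of [10] to a moving comparator, in the manner of [15].

**Lemma 3.1.** *Suppose that Assumptions 3.1–3.3 hold, and run either BCG method with the rates (1.2). There is a constant $C$, depending only on $G,D,M,\tau,(\beta_i)$ and $(p_i)$, such that $\|x^{t+1}-x^t\|\le Cc/\sqrt t$ and, for all nonrandom $u^1,\dots,u^T\in\Omega$,*

$$E\sum_{t=1}^T[F^t(x^t)-F^t(u^t)]\le C\Big(c\sqrt T+\frac{\sqrt T}c+\frac1c\sum_{t<T}\sqrt t\,\|u^{t+1}-u^t\|\Big).\tag{3.2}$$

*Proof.* The value of $C$ may change from line to line. Write $x=x^t$. For C-BCG, let $\tilde x=x^{t+1}$ and $g=g^t(x,\tilde x)$. For R-BCG, let $g=\nabla f^t(x)$, and let $\tilde x_i$ be given by (2.1) for every $i$. In both cases $\|g-\nabla f^t(x)\|\le M\|\tilde x-x\|$ and $\|g\|\le G+MD$.

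Strong convexity of the subproblems gives, for every $u\in\Omega$,

$$\langle g,\tilde x-u\rangle+\tau\psi(\tilde x)-\tau\psi(u)\le\sum_i\frac{\|x_i-u_i\|^2-\|\tilde x_i-u_i\|^2-\|\tilde x_i-x_i\|^2}{2\lambda_{t,i}}.\tag{3.3}$$

Taking $u=x$ yields $\|x^{t+1}-x^t\|\le\|\tilde x-x\|\le Cc/\sqrt t$.

By convexity, $F^t(x)-F^t(u)$ exceeds the left side of (3.3) by at most $(MD+\|g\|+\tau G)\|\tilde x-x\|$. Put $V_t(z)=\sum_i\|z_i-u_i^t\|^2/(\beta_ip_i)$. Block $i$ moves to $\tilde x_i$ with probability $p_i$, and hence

$$F^t(x^t)-F^t(u^t)\le\frac{\sqrt t}{2c}\Big(V_t(x^t)-E[V_t(x^{t+1})\mid x^t]\Big)+\frac{Cc}{\sqrt t}.$$

On $\Omega$ we have $0\le V_t\le C$ and $|V_{t+1}-V_t|\le C\|u^{t+1}-u^t\|$. Taking expectations and summing by parts proves (3.2). □

## 4 Internal regret analysis

### 4.1 Internal regret of the uncoupled methods

For the lower bound, we connect a constant sequence to independent noise by a short chain of random sequences. Along the chain, any prediction made from the past of one sequence is equally good for the next sequence.

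**Lemma 4.1.** *Let $k\ge2$ be an integer with $T\le2^k$. There are probability laws $\nu_0,\dots,\nu_{k^2}$ on $[-1,1]^T$ with the following properties.*

*(a) If $Y\sim\nu_0$, then $Y_1=\dots=Y_T$ and $E[Y_1^2]\ge1/75$.*

*(b) If $Y\sim\nu_{k^2}$, then $Y_1,\dots,Y_T$ are independent and have mean zero.*

*(c) For each $r<k^2$, there is a coupling of $Y\sim\nu_r$ and $Y'\sim\nu_{r+1}$ such that*

$$E[Y_t'-Y_t\mid Y_1,\dots,Y_{t-1}]=0,\qquad t=1,\dots,T.$$

*Proof.* By discarding the last entries, we may assume that $T=2^k$. All angles are taken modulo $2\pi$.

For $0\le j<k$, split $\{1,\dots,T\}$ into consecutive intervals $I$ of length $2^{k-j}$. For each $I$, take a uniform angle $\alpha_I$ and a uniform number $\sigma_I\in[-\pi,\pi]$, all independent. For $0\le l\le k$, define

$$\theta_t^{j,l}=\begin{cases}\alpha_I+l\sigma_I/k,&t\text{ in the first half of }I,\\ \alpha_I,&t\text{ in the second half of }I.\end{cases}$$

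For $l=k$, the angles on the two halves are independent and uniform. Thus $\theta^{j,k}$ has the same law as $\theta^{j+1,0}$, where $\theta^{k,0}$ denotes a sequence of independent uniform angles.

Put

$$\kappa=E\cos(\sigma_I/k)=\frac{\sin(\pi/k)}{\pi/k}.$$

We define deterministic amplitudes, starting from $a_t^0=\kappa^{k^2}$. For $r=jk+l<k^2$ with $0\le l<k$, let $a_t^{r+1}=a_t^r/\kappa$ if $t$ lies in the first half of its interval of length $2^{k-j}$. Otherwise let $a_t^{r+1}=a_t^r$. There are $k^2$ steps, so all amplitudes are at most one. For $r=jk+l\le k^2$ with $0\le l<k$, let $\nu_r$ be the law of $(a_t^r\cos\theta_t^{j,l})_t$.

Property (b) is immediate. The product formula for the sine gives

$$\kappa^{k^2}=\prod_{n\ge1}\Big(1-\frac1{k^2n^2}\Big)^{k^2},$$

which increases with $k$. Hence $\kappa^{k^2}\ge(2/\pi)^4$, and (a) follows from $\frac12(2/\pi)^8>1/75$.

For (c), take $Y_t=a_t^r\cos\theta_t^{j,l}$ and $Y_t'=a_t^{r+1}\cos\theta_t^{j,l+1}$. These agree on the second half of every interval.

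Let $t$ lie in the first half of $I$. The angles $\theta_1^{j,l},\dots,\theta_t^{j,l}$ are determined by the variables of earlier intervals and by the angle $\alpha_I+l\sigma_I/k$. Since $\alpha_I$ is uniform, they are jointly independent of $\sigma_I$. By the symmetry of $\sigma_I$,

$$E\big[Y_t'\mid\theta_1^{j,l},\dots,\theta_t^{j,l}\big]=a_t^{r+1}\kappa\cos\theta_t^{j,l}=Y_t.$$

This proves (c). □

**Theorem 4.2.** *Let $N\ge2$, $T\ge4$, $\mu\in\{0,1\}$ and $\Phi\supseteq\mathrm{Aff}\cap\mathrm{Lip}$. For the losses (3.1), every uncoupled method satisfies*

$$\sup_{y^1,\dots,y^T}E[R_\Phi(T)]\ \ge\ \frac{\lfloor N/2\rfloor\,T}{150\,(\lceil\log_2T\rceil^2+1)}.$$

*Proof.* Denote the supremum by $\mathcal E$. It also bounds the expected regret for random losses that are independent of $\xi$. Let $k=\lceil\log_2T\rceil$.

Form $\lfloor N/2\rfloor$ disjoint pairs of coordinates. Let $S_0$ contain the first member of each pair and $S_1$ the second. A leftover coordinate receives $y_i^t=0$ and is unchanged by all the maps below.

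Suppose that every coordinate in $S\in\{S_0,S_1\}$ receives the same sequence $Y\sim\nu_r$, and put

$$L_S(r)=E\sum_{i\in S}\sum_{t=1}^T\Big[\frac\mu2(x_i^t)^2-Y_tx_i^t\Big].$$

Since the method is uncoupled, this number does not depend on what the other coordinates receive.

For $r=0$, consider the map that sets the coordinates in $S$ to $Y_1$. Each of them then loses at most $-Y_1^2/2$ per step. By Lemma 4.1(a),

$$L_S(0)\le\mathcal E-\lfloor N/2\rfloor T/150.\tag{4.1}$$

Next let $\{S,S'\}=\{S_0,S_1\}$, and take the coupling of Lemma 4.1(c). Give $Y$ to $S$ and $Y'$ to $S'$. Consider the map that overwrites each coordinate in $S'$ with its partner in $S$. This map is linear and $\sqrt2$-Lipschitz.

For $i\in S$, the decision $x_i^t$ is a function of $\xi,Y_1,\dots,Y_{t-1}$, and so $E[Y_t'x_i^t]=E[Y_tx_i^t]$. After the deviation, the expected loss of the coordinates in $S'$ is therefore exactly $L_S(r)$. It follows that

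$$L_{S'}(r+1)\le L_S(r)+\mathcal E.\tag{4.2}$$

Finally, Lemma 4.1(b) gives $L_S(k^2)\ge0$ for both choices of $S$. Start from (4.1) and apply (4.2) $k^2$ times, alternating the two sets. We obtain $0\le(k^2+1)\mathcal E-\lfloor N/2\rfloor T/150$. □

We now show that the BCG methods attain this bound for $\mu=1$ and affine deviations. For $T\ge256$, put

$$k=\Big\lfloor\frac{\log_2T}8\Big\rfloor,\qquad\eta_j=2^{-k-j},\qquad\pi_j=\frac{2j}{k(k+1)},\qquad j=1,\dots,k.$$

Divide time into epochs of length $\lceil\sqrt T\rceil$, the last of which may be shorter. In each epoch, draw an index $J$ independently with $P(J=j)=\pi_j$, and use

$$\lambda_{t,i}=\eta_J/p_i.\tag{4.3}$$

**Theorem 4.3.** *For the losses (3.1) with $\mu=1$, both BCG methods with the rates (4.3) satisfy*

$$E[R_{\mathrm{Aff}}(T)]\le C_0\frac{NT}{\log^2T}+C_1T^{15/16},$$

*where $C_0$ is absolute and $C_1$ depends only on $N$ and $(p_i)$.*

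*Proof.* In this proof, the constants in $O(\cdot)$ may depend on $N$ and $(p_i)$. By enlarging $C_1$, we may assume that $T$ is so large that all the rates are at most one. Then

$$x_i^{t+1}=x_i^t+\eta_J\frac{\delta_i^t}{p_i}(y_i^t-x_i^t),$$

where $\delta_i^t$ indicates that block $i$ is updated.

*Step 1: reduction to moving averages.* Extend sequences by zero outside $\{1,\dots,T\}$, and define

$$(A_jz)^t=\sum_{s\ge1}\eta_j(1-\eta_j)^{s-1}z^{t-s}.$$

Consider an epoch that starts at $t_0$, and condition on its index being $j$. The error $e^t=x_i^t-(A_jy_i)^t$ satisfies

$$e^{t+1}=(1-\eta_j)e^t+\eta_j(\delta_i^t/p_i-1)(y_i^t-x_i^t).$$

The last term has conditional mean zero and second moment at most $4\eta_j^2/p_i$. Hence

$$E[(e^t)^2]\le4(1-\eta_j)^{t-t_0}+4\eta_j/p_i.$$

Since $T^{-1/4}\le\eta_j\le T^{-1/8}$, summing over all epochs gives $\sum_tE[(e^t)^2]=O(T^{7/8})$. By the Cauchy–Schwarz inequality, $\sum_tE|e^t|=O(T^{15/16})$.

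An affine self-map of the cube has all its coefficients in $[-1,1]$. Thus $f^t(x)-f^t(\phi(x))$ is a polynomial of degree at most two in $(x,y^t)$, whose coefficients do not depend on $t$ and are bounded uniformly in $\phi$.

Consider the sum over $t$ of any one monomial. Replacing $x^t$ by $(A_Jy)^t$ changes it by $O(T^{15/16})$ in mean absolute value. After this replacement, the epochs contribute independently, so the sum has standard deviation $O(T^{3/4})$. There are $O(1)$ monomials. Therefore

$$E[R_{\mathrm{Aff}}(T)]\le\sup_{\phi\in\mathrm{Aff}}\sum_j\pi_j\sum_{t=1}^T\big[f^t((A_jy)^t)-f^t(\phi((A_jy)^t))\big]+O(T^{15/16}).\tag{4.4}$$

*Step 2: passage to frequencies.* Fix $\phi$ and $i$. Put $v(x)=\phi_i(x)-x_i$, and $z^t=v(y^t)$ for $1\le t\le T$. Since $v$ is affine,

$$v((A_jy)^t)=(A_jz)^t+v(0)(1-\eta_j)^{t-1},\qquad1\le t\le T.$$

We drop the last term and extend the sum to all integers $t$. Both changes are bounded by geometric series and cost $O(T^{1/4})$. The contribution of coordinate $i$ to (4.4) becomes

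$$\sum_j\pi_j\Big[\langle y_i-A_jy_i,A_jz\rangle_{\ell^2}-\frac12\|A_jz\|_{\ell^2}^2\Big].\tag{4.5}$$

The operator $A_j$ has the Fourier multiplier $\chi_j(\omega)=\eta_j/(e^{\mathrm i\omega}-1+\eta_j)$. Put

$$U=\sum_j\pi_j(1-\overline{\chi_j})\chi_j,\qquad V=\sum_j\pi_j|\chi_j|^2.$$

By Parseval's identity, (4.5) equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big[\operatorname{Re}\big(U\,\overline{\hat y_i}\,\hat z\big)-\frac V2|\hat z|^2\Big]d\omega.$$

Completing the square and using $\|y_i\|_{\ell^2}^2\le T$, we bound this by $\frac T2\sup_\omega|U|^2/V$.

*Step 3: the multiplier estimate.* We have $U(0)=0$. For $\omega\ne0$, write $|e^{\mathrm i\omega}-1|=2^{-k-l}$ with $l$ real. The identity

$$|e^{\mathrm i\omega}-1+\eta_j|^2=\eta_j^2+(1-\eta_j)|e^{\mathrm i\omega}-1|^2$$

gives $|\chi_j|\asymp\min\{1,2^{l-j}\}$ and $|\chi_j|\,|1-\chi_j|\asymp2^{-|l-j|}$.

If $l\le1$, then $|U|\lesssim2^l/k^2$, and the term $j=1$ gives $V\gtrsim4^l/k^2$. If $l>1$, put $l'=\min\{l,k\}$. Then $|U|\lesssim l'/k^2$, and the terms $j\le l'$ give $V\gtrsim(l')^2/k^2$. In both cases $|U|^2/V\lesssim k^{-2}$. Summing over $i$ completes the proof. □

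**Corollary 4.4.** *Fix $N\ge2$, and consider the losses (3.1) with $\mu=1$. As $T\to\infty$, the smallest worst-case value of $E[R_{\mathrm{Aff}}(T)]$ among uncoupled methods has order $NT/\log^2T$. Both BCG methods with the rates (4.3) attain this order.*

**Remark 4.5.** For $\mu=1$, the regret against all maps is half the squared Euclidean calibration error [5]. A forecaster is uncoupled if it outputs a weighted average of past outcomes, with random weights that do not depend on the outcomes. The forecaster of [5] has this form. By Theorem 4.2, every such forecaster needs $\exp(\Omega(\varepsilon^{-1/2}))$ steps to guarantee expected average squared calibration error $\varepsilon$, even in the plane.

### 4.2 Internal regret of the BCG methods with the original learning rates

We first check that a fixed $c$ in (1.2) does not suffice. The proof uses a rotational deviation, which lies outside the exact deviations of [13].

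**Proposition 4.6.** *Fix $N\ge2$, $c$, $(\beta_i)$ and $(p_i)$. For either BCG method with the rates (1.2), there is $\gamma>0$ such that, for all large $T$, some losses (3.1) with $\mu=1$ give $E[R_{\mathrm{Lip}}(T)]\ge\gamma T$.*

*Proof.* Divide the times $t>T/2$ into consecutive intervals $I_1,I_2,\dots$ of length $\lceil\sqrt T\rceil$, the last possibly shorter. Take independent fair signs $\sigma_0,\sigma_1,\dots$, and set $(y_1^t,y_2^t)=(\sigma_l,\sigma_{l-1})$ on $I_l$. All other entries of $y$ are zero.

For $t\in I_l$, the decision $x_2^t$ is independent of $\sigma_l$, so $E[y_1^tx_2^t]=0$. Similarly, $E[y_2^tx_1^t]=0$ on $I_1$. For large $T$, the rates after time $T/2$ are at most $1/2$. For $t\in I_l$ with $l\ge2$, we then have

$$E[y_2^tx_1^t]=\Big(1-\prod_{s\in I_{l-1}}(1-p_1\lambda_{s,1})\Big)\prod_{s\in I_l,\ s<t}(1-p_1\lambda_{s,1}).$$

The sum of $p_1\lambda_{s,1}$ over a full interval lies between $p_1c\beta_1$ and $3p_1c\beta_1$. So this expectation is at least a constant $\gamma_0\in(0,1]$ that does not depend on $T$.

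For $0<\theta\le1$, the map $x\mapsto P_\Omega(x+\theta(-x_2,x_1,0,\dots,0))$ is 2-Lipschitz. It gains at least $\theta(y_2^tx_1^t-y_1^tx_2^t)-\theta^2$ at time $t$. With $\theta=\gamma_0/8$, its expected total gain is at least $\gamma_0^2T/64$ for large $T$. Some choice of the signs achieves at least this value. □

The picture changes if $c$ is random, because a run with a larger constant can follow any Lipschitz image of a run with a smaller one.

**Theorem 4.7.** *Suppose that Assumptions 3.1–3.3 hold and $T\ge10^4$. Put $H=\log T$ and $m=\lfloor\log T/(4\log H)\rfloor$. Draw $c$ uniformly from $\{1,H,\dots,H^{m-1}\}$, and run either BCG method with the rates (1.2). Then*

$$E[R_{\mathrm{Lip}}(T)]\le\frac{(1+\tau)GDT}m+\frac{C'T}{\log T}=(4+o(1))(1+\tau)GD\,\frac{T\log\log T}{\log T},$$

*where $C'$ depends only on $K$ and the parameters listed in Lemma 3.1.*

*Proof.* Let $\Lambda(c)$ be the expected total loss of the method with constant $c$. Fix $c=H^j$ with $0\le j<m$, a realization $\{x^t\}$ of this run, and a map $\phi\in\mathrm{Lip}$. By Lemma 3.1, the sequence $u^t=\phi(x^t)$ satisfies $\|u^{t+1}-u^t\|\le KCc/\sqrt t$.

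Apply (3.2) to this fixed sequence and to a separate run with constant $Hc\in[1,T^{1/4}]$. This gives

$$\Lambda(Hc)\le\sum_tF^t(\phi(x^t))+C\big(T^{3/4}+\sqrt T+KCT/H\big).$$

We take the infimum over $\phi$ and then the expectation over $\{x^t\}$. It follows that

$$E[R_{\mathrm{Lip}}(T)\mid c=H^j]\le\Lambda(H^j)-\Lambda(H^{j+1})+C'T/\log T.$$

The average over $j$ telescopes. Each $F^t$ varies by at most $(1+\tau)GD$ on $\Omega$, so $\Lambda(1)-\Lambda(H^m)\le(1+\tau)GDT$. □

It remains to show that this order, including the factor $\log\log T$, is optimal. Let $N=1$, $\psi=0$, $\beta_1=1$ and $k=\lfloor\log_2T\rfloor-3$. Take

$$\Omega=\{(w,q)\in\mathbb C^k\times\mathbb R^k:\ \|w\|\le1,\ \|q\|\le1\},\qquad x^1=0,\tag{4.6}$$

where $\mathbb C$ is identified with $\mathbb R^2$. The projection acts separately on $w$ and $q$. Put $\lambda=c/\sqrt T$. All the losses below vanish for $t\le T/2$, so every rate that matters lies in $[\lambda,\sqrt2\lambda]$.

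In the next construction, $w$ serves as a clock whose frequency adjusts to $\lambda$, while $q$ is asked to follow $m$ oscillations. About $\log m$ of them are too fast for the method, but a Lipschitz map can recover them from the clock.

**Lemma 4.8.** *There is an absolute constant $m_0$ with the following property. For each integer $m\in[m_0,k]$, there is one sequence of smooth convex losses on (4.6), with gradient norms at most $3$, such that*

$$R_{\mathrm{Lip}}(T)\gtrsim\frac{T\log m}m\qquad\text{for every }\lambda\in\mathcal I_m:=[\,m^{3/4}2^{-m},\ 2^{-2m/3}\,].$$

*Proof.* We take $m_0$ large enough for the estimates below. Put

$$L=2^m,\qquad r=m^{-1/2},\qquad\rho=e^{-12}/4,\qquad\omega_i=\rho2^{-i}\quad(1\le i\le m).$$

An epoch consists of two phases. In the first phase, for $i=m,m-1,\dots,1$, the loss $-\operatorname{Re}w_i$ is presented $2^i$ times. In the second phase, for $s=0,\dots,L-1$, the loss is

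$$h^s(w)+\frac12\sum_{i=1}^m\big(q_i-r\cos(\omega_is)\big)^2,$$

where

$$h^s(w)=\Big(L^{-2}+\sum_{i=1}^m\big(\operatorname{Im}(e^{-\mathrm i\omega_is}w_i)\big)^2\Big)^{1/2}.$$

These losses are smooth and convex, with gradient norms at most $\sqrt5$ on $\Omega$. After time $T/2$, we present as many complete epochs as fit, followed by zero losses. An epoch has fewer than $3L$ steps and $L\le T/8$, so there are at least $T/(12L)$ epochs.

Fix $\lambda\in\mathcal I_m$, and choose the integer $j$ with $4\le\lambda2^j<8$. Then

$$2m/3\le j\le m,\qquad\lambda L\ge m^{3/4},\qquad\lambda^2L\le2^{-m/3},\qquad\rho\lambda/8\le\omega_j\le\rho\lambda/4.\tag{4.7}$$

*Step 1: the first phase ends with $\operatorname{Re}w_j\ge2\rho$.* Consider the $2^j$ steps with the loss $-\operatorname{Re}w_j$. Inequality (3.3), with the current point as comparator, shows that $\operatorname{Re}w_j$ does not decrease. With the $j$th unit vector $e_j$ as comparator for $w$, it gives

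$$2\lambda_{t,1}(1-\operatorname{Re}w_j^{t+1})\le\|w^t-e_j\|^2-\|w^{t+1}-e_j\|^2.$$

The rates sum to at least 4, and the right sides sum to at most 4. So these steps end with $\operatorname{Re}w_j\ge1/2$.

Fewer than $2^j$ steps of the phase remain. In each of them, the projection multiplies $w_j$ by a factor of at least $(1+\sqrt2\lambda)^{-1}$. The product of these factors is at least $e^{-8\sqrt2}>e^{-12}$, which proves the claim.

*Step 2: the coordinate $w_j$ rotates during the second phase.* Index this phase by $s$, and write $h_s=h^s(w^s)$. By convexity, $\langle\nabla h^s(w^s),w^s\rangle\ge h_s-1/L\ge0$. Also $\|\nabla h^s\|\le1$. Hence the squared norm of $w$ after the gradient step, before projection, is at most

$$\|w^s\|^2-2\lambda(h_s-1/L)+2\lambda^2.\tag{4.8}$$

Summing over $s$ and using (4.7), we get

$$\sum_sh_s\le1+\frac1{2\lambda}+\lambda L\le\frac1\lambda.\tag{4.9}$$

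Let $\zeta^s=e^{-\mathrm i\omega_js}w_j^s$, so that $|\operatorname{Im}\zeta^s|\le h_s$. The gradient step changes only the imaginary part of $\zeta^s$. By (4.8), the projection multiplies $w$ by some $\alpha_s\in[1-\lambda^2,1]$. Thus

$$\zeta^{s+1}=\alpha_se^{-\mathrm i\omega_j}(\zeta^s+\mathrm ib_s),\qquad b_s\in\mathbb R,\quad|b_s|\le\sqrt2\lambda.$$

Consequently

$$|\operatorname{Re}\zeta^{s+1}-\operatorname{Re}\zeta^s|\le\lambda^2+\omega_j^2/2+\omega_j(h_s+\sqrt2\lambda)\le2\lambda^2+\omega_jh_s.$$

By (4.7) and (4.9), these changes sum to at most $2\lambda^2L+\rho/4\le\rho$. Therefore $a_s:=\operatorname{Re}\zeta^s$ satisfies

$$\rho\le a_s\le1,\qquad|w_j^s-a_se^{\mathrm i\omega_js}|\le h_s.\tag{4.10}$$

*Step 3: the deviation.* For an integer $n\ge1$, let $\Psi_n(z)=|z|\cos(n\arg z)$, with $\Psi_n(0)=0$. This function is continuous, and its gradient has norm at most $n$ away from zero. So it is $n$-Lipschitz.

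Put $d=\lfloor\log_4m\rfloor<j$. Let $\phi$ replace $q_{j-l}$ by $r\Psi_{2^l}(w_j)$ for $l=1,\dots,d$, and then project onto $\Omega$. Its squared Lipschitz constant is at most $1+r^2\sum_{l\le d}4^l\le7/3$, so $\phi\in\mathrm{Lip}$.

Along the run, each update of $q_i$ with $i\le m$ is a convex combination of numbers in $[-r,r]$, and $q_i=0$ for $i>m$. Hence the projection in $\phi$ is inactive at every iterate. The map $\phi$ changes only the quadratic terms of the second phases.

*Step 4: the gain in one epoch.* Fix $l\le d$, and put $i=j-l$ and $C_s=\cos(\omega_is)$. Since $\omega_i=2^l\omega_j$, (4.10) gives

$$|\Psi_{2^l}(w_j^s)-a_sC_s|\le\sqrt m\,h_s.$$

The function $z\mapsto\frac12(z-C_s)^2$ is 2-Lipschitz on $[-1,1]$, and $(1-a_s)^2\le1-\rho$. So in coordinate $q_i$ the deviation loses at most $r^2[\frac12(1-\rho)C_s^2+2\sqrt m\,h_s]$. The method loses at least $\frac12r^2C_s^2-rq_i^sC_s$. The gain over the phase is therefore at least

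$$\frac{\rho r^2}2\sum_sC_s^2-2r^2\sqrt m\sum_sh_s-r\sum_sq_i^sC_s.\tag{4.11}$$

For $0<\omega\le\pi$, the partial sums of $\cos(\omega s)$ are bounded in absolute value by $\pi/\omega$. With (4.7) and (4.9), this gives

$$\sum_sC_s^2\ge\frac L2-\frac\pi{4\omega_i}\ge\frac L4,\qquad2\sqrt m\sum_sh_s\le2m^{-1/4}L\le\frac{\rho L}{16}.$$

Moreover, $|q_i^{s+1}-q_i^s|\le2\sqrt2\lambda r$. Summation by parts yields

$$\Big|\sum_sq_i^sC_s\Big|\le\frac\pi{\omega_i}\big(r+2\sqrt2\lambda rL\big)\le\frac{32\pi}\rho\,2^{-l}rL.$$

Summing (4.11) over $l=1,\dots,d$, we find that each epoch contributes at least

$$\frac Lm\Big(\frac{\rho d}{16}-\frac{32\pi}\rho\Big)\gtrsim\frac{L\log m}m.$$

The same map $\phi$ works in all epochs, which proves the lemma. □

**Theorem 4.9.** *There are absolute constants $\gamma>0$ and $T_0$ with the following property. Let $T\ge T_0$, and run the greedy projection method on (4.6) with the rates $c/\sqrt t$, where $c$ has any distribution on $(0,\infty)$. Then some smooth convex losses, satisfying Assumptions 3.1–3.3 with $D=G=3$ and $M=0$, give*

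$$E[R_{\mathrm{Lip}}(T)]\ge\gamma\,\frac{T\log\log T}{\log T}.$$

*Proof.* Let $\mathcal E$ be the supremum of $E[R_{\mathrm{Lip}}(T)]$ over these losses. Since the regret is nonnegative, Lemma 4.8 gives

$$P(\lambda\in\mathcal I_m)\lesssim\frac{\mathcal E}T\,\frac m{\log m}.$$

Start with $m=k$, and repeatedly replace $m$ by $m'=\lceil3m/4\rceil$ as long as $m'\ge m_0$. Consecutive intervals overlap, because $(m')^{3/4}\le2^{m'/9}$ when $m_0$ is large. Together they cover $[k^{3/4}2^{-k},\lambda_0]$, where $\lambda_0=2^{-4m_0/3}$. The values $m/\log m$ decrease geometrically, so

$$P(k^{3/4}2^{-k}\le\lambda\le\lambda_0)\lesssim\frac{\mathcal E}T\,\frac k{\log k}.$$

For $\lambda<k^{3/4}2^{-k}$, use the loss $-q_1$ after time $T/2$. Then $q_1\le1/2$ during at least $\min\{T/2,\,1/(2\sqrt2\lambda)\}$ of these steps. The regret against a constant decision with $q_1=1$ is therefore $\gtrsim Tk^{-3/4}$. Hence this range has probability $\lesssim k^{3/4}\mathcal E/T$.

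For $\lambda>\lambda_0$, present the pair of losses $q_1,-q_1$ exactly $\lfloor T/4\rfloor$ times after time $T/2$, and zero losses otherwise. Every move of $q_1$ has length at least $\lambda_0$: the first move starts at zero, and each later move reverses the direction of the previous one. Each pair then costs the method at least $\lambda_0$, while the constant decision zero costs nothing. Hence this range has probability $\lesssim\mathcal E/T$.

The three probabilities sum to one, so $\mathcal E\gtrsim T\log k/k$. □

**Remark 4.10.** By adding blocks on which the losses do not depend, Theorem 4.9 extends to C-BCG with any $N$. The curvature of its losses grows with $T$. Assumptions 3.1–3.3 permit this, because they do not restrict the curvature inside a block.

## 5 Conclusion

The $O(\sqrt T)$ bounds of [10] do not extend to internal regret. No uncoupled method improves on the order $T/\log^2T$, even on the square. For affine deviations and squared-distance losses, the BCG methods with random learning rates attain this order. With the original learning rates and a random constant $c$, both methods have sublinear expected internal regret against Lipschitz deviations. In that setting, the best order that holds in all dimensions is $T\log\log T/\log T$.

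Three questions remain open. We have not determined the optimal rate of uncoupled methods for linear losses. We do not know whether the factor $\log\log T$ is needed in fixed dimension or under a uniform curvature bound. Finally, our upper bounds do not cover losses that react to the realized decisions.
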